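# The Cautious Response Dynamic: A Sharp Condition for Learning Equilibrium in Continuous Strictly Quasiconcave Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Gandhi's stochastic response dynamic, a randomly chosen player samples one action and adopts it with a logit probability at noise level $T$. Gandhi's main theorem concerns continuous, strictly quasiconcave games on compact rectangles. It asserts that, if the game is "Nash connected", the equilibrium distribution of the dynamic concentrates on Nash equilibria as $T\to0$. We show that this is false, even for a two player quadratic game, and we prove a sharp replacement. Let a player switch only when $k$ independently sampled actions all pass the logit comparison. Then concentration holds in *every* game of the class if and only if $\liminf_{T\to0}Tk(T)>0$. If this condition fails, so does concentration in some Nash connected two player game. If it holds, no connectedness is needed, ordinary quasiconcavity suffices when all equilibria are strict, and the mass at any fixed distance from equilibrium vanishes faster than every exponential in $1/T$. In all these games, one fixed annealing schedule makes play converge in probability to the set of equilibria.

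## 1 Introduction

A natural decentralized way to look for a pure Nash equilibrium is to let the players take turns trying out random actions. Friedman and Mezzetti [6] studied the process in which a sampled action is adopted whenever it is better than the current one. Gandhi [7] added logit noise of size $T$ to the comparison. His *stochastic response dynamic* needs no derivatives, no memory, and no knowledge of other players' utilities, and it has a unique equilibrium distribution. His main theorem [7, Theorem 2] says that in continuous strictly quasiconcave games this distribution concentrates on Nash equilibria as $T\to0$, provided that single player improvements can lead from every state arbitrarily close to an equilibrium. He calls this proviso *Nash connectedness*.

There are two difficulties with the theorem. The first is that Nash connectedness can fail. The second is that it does not imply the conclusion. We give a quadratic game in which the unique equilibrium can be reached from every state in two improvements, and yet receives no mass in the limit. A valid theorem for this class of games therefore requires a change in the dynamic.

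This paper overcomes both difficulties with one change. The revising player samples $k$ candidates, and adopts the last one only if all of them pass the logit comparison. We call this the *cautious response dynamic*. For $k=1$ it is Gandhi's process. For every $k$, a player who switches chooses the new action from the same distribution as in that process, so that only the frequency of switching changes.

Our main result determines exactly how much caution is needed. The equilibrium distribution concentrates on Nash equilibria in all continuous strictly quasiconcave games if and only if $k$ is at least of order $1/T$. Restricting attention to Nash connected games does not lower this threshold. The positive half also covers quasiconcave games whose equilibria are all strict, a relaxation that Gandhi suggested for his dynamic on computational grounds.

The closest earlier work concerns the noiseless process. Friedman and Mezzetti [6] treat games with the weak finite improvement property, including generic two player quasiconcave games. Dindoš and Mezzetti [4] prove global convergence in quasiconcave aggregative games under local conditions of strategic substitutes or complements. They also give a two player example, with best responses of opposite slopes, in which the process does not converge. Our first example uses that mechanism. Nonconvergence of paths does not by itself refute Gandhi's theorem, because excursions from equilibrium could occupy a vanishing fraction of time. We prove a bound on the equilibrium distribution that is uniform in $T$. Global convergence results for gradient-like learning in continuous games use additional structure, such as monotonicity, variational stability or a potential [2, 9].

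Our positive result draws on two further ideas. That state dependent rates can decide where a perturbed process concentrates goes back to Bergin and Lipman [1]. That dissatisfied players should search at random underlies regret testing [5], the two period recall procedure of Hart and Mas-Colell [8], and satisficing paths [11, 12], all in finite games with simultaneous revisions. In particular, we borrow from Yongacoglu et al. [11] the device of enlarging a set of dissatisfied players as far as possible and then solving the game among them. Here the players move one at a time and never test whether they are best responding.

Section 2 defines the classes of games and section 3 the dynamic. Section 4 establishes the basic estimate, and section 5 gives the main theorem and the annealing schedule. Sections 6 and 7 contain the two examples that prove necessity.

## 2 Strategic Games and Nash Connectedness

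A game has players $i=1,\dots,n$, action sets $A_i$, and utility functions $u_i$ on the state space $A=\prod_iA_i$. Throughout, each $A_i$ is a compact Euclidean rectangle with nonempty interior and each $u_i$ is continuous. Let $\mu_i$ be the uniform distribution on $A_i$, and let $E$ be the compact set of pure Nash equilibria. Put

$$F_\epsilon=\{a:\operatorname{dist}(a,E)\ge\epsilon\},\qquad M=\max_i(\max u_i-\min u_i),\qquad \ell=\tfrac12n(n+1).$$

As in [7], $\mathcal G$ is the class of games in which each $u_i$ is strictly quasiconcave in own action. Our positive results hold in a larger class.

**Definition 1.** *A game belongs to $\mathcal H$ if:*

*(H1) the game, and every game obtained from it by freezing the actions of some players, has a pure Nash equilibrium;*

*(H2) for every $a^*\in E$ and every $i$, the set of best responses to $a^*_{-i}$ has $\mu_i$-measure zero.*

A game with compact convex action sets and continuous utilities that are quasiconcave in own action has a pure equilibrium [3]. Hence $\mathcal H$ contains every quasiconcave game whose equilibria are all strict. In particular $\mathcal G\subset\mathcal H$.

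An *improvement* is a change in one player's action that strictly raises that player's utility.

**Definition 2** ([7])**.** *A game is* Nash connected *if, from every state, finite chains of improvements lead arbitrarily close to $E$.*

## 3 The Cautious Response Dynamic

### 3.1 Cautious Responses

Fix $T>0$ and an integer $k\ge1$. At state $a$, a candidate $x\in A_i$ passes player $i$'s comparison with probability

$$\mathbf P_i(x,a)=\frac1{1+\exp[-(u_i(x,a_{-i})-u_i(a))/T]}.$$

**Algorithm 1** (The Cautious Response Dynamic)**.**

1. *Start from any state.*
2. *Choose a player $i$ uniformly at random.*
3. *Draw $k$ independent candidates from $\mu_i$. Let each candidate $x$ pass independently with probability $\mathbf P_i(x,a)$, where $a$ is the current state.*
4. *If all pass, replace $a_i$ by the last candidate. Otherwise leave the state unchanged.*
5. *Return to step 2.*

Write

$$\lambda_i(a)=\int\mathbf P_i(x,a)\,\mu_i(dx),\qquad\Lambda=\max_i\lambda_i,\qquad\Phi=\frac1n\sum_i\lambda_i^k.$$

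The states $a^0,a^1,\dots$ form a Markov chain with kernel $K(a,S)=J(a,S)+(1-\Phi(a))\mathbf 1_S(a)$, where

$$J(a,S)=\frac1n\sum_i\lambda_i(a)^{k-1}\int\mathbf P_i(x,a)\,\mathbf 1_S(x,a_{-i})\,\mu_i(dx)\tag{1}$$

accounts for the switches.

### 3.2 Convergence to Stationarity

Let $p=\frac12e^{-M/T}$, so that $p\le\mathbf P_i\le1-p$. Letting the players switch once each, in order, gives

$$K^n(a,\cdot)\ge(p^k/n)^n\,\mu_1\otimes\dots\otimes\mu_n .$$

By Doeblin's theorem [10], such a minorization implies that the chain has a unique invariant probability, and converges to it in total variation from every state. This is the *equilibrium distribution* $P^{T,k}$. For probability measures we write $\|\nu-\nu'\|=\sup_S|\nu(S)-\nu'(S)|$.

Given a positive integer valued function $k(T)$, we say that the dynamic *concentrates* in a game if $P^{T,k(T)}(F_\epsilon)\to0$ as $T\to0$, for every $\epsilon>0$. Equivalently, every weak limit point is supported on $E$.

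## 4 Why the Dynamic Works

From any state there is a short route to equilibrium, along which some players may have to make mistakes. Its probability is at least of order $e^{-O(k+1/T)}$. On the other hand, the probability of leaving a small enough neighborhood of equilibrium is at most $\delta^k$, with $\delta$ as small as we please. The second effect wins when $k$ is at least of order $1/T$. We now prove these statements.

### 4.1 Leaving Equilibrium

Let $q_i(a)=\mu_i\{x:u_i(x,a_{-i})\ge u_i(a)\}$. Then $\lambda_i\ge q_i/2$ for every $T$.

**Lemma 1.**

*(i) For all $a_{-i}$ and $c>0$, we have $\mu_i\{x:q_i(x,a_{-i})<c\}\le c$.*

*(ii) If player $i$ is not best responding at $z$, then $q_i$ is bounded away from zero near $z$.*

*(iii) Under (H2), for every $\delta>0$ there are an open set $W_\delta\supset E$ and a $T_\delta>0$ such that $\Lambda\le\delta$ on $W_\delta$ whenever $T\le T_\delta$.*

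*Proof.* (i) If the set is nonempty, choose points $x_j$ in it whose utilities decrease weakly to their infimum over the set, using a constant sequence if the infimum is attained. The set lies in the increasing union of the sets $\{x:u_i(x,a_{-i})\ge u_i(x_j,a_{-i})\}$, each of which has measure below $c$.

(ii) If $x$ is an improvement at $z$, then every action near $x$ is an improvement at every state near $z$.

(iii) Let $a^*\in E$. By (H2) there is $g>0$ such that, outside a set of measure $\delta/2$, every candidate of player $i$ loses at least $2g$ at $a^*$. By uniform continuity these candidates lose at least $g$ at all nearby states. There $\lambda_i\le\delta/2+e^{-g/T}$. Do this for each $i$, and cover $E$ by finitely many such neighborhoods. □

### 4.2 Reaching Equilibrium

The essential feature of the next lemma is that $c$ does not depend on the target $W$.

**Lemma 2.** *Assume (H1) and let $a\notin E$. There is $c\in(0,1)$ with the following property. For every open $W\supset E$ there are a neighborhood $U$ of $a$, a number $v>0$ and an integer $1\le L\le\ell$ such that*

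$$J^L(a',W)\ge v\,(c^kp)^\ell\qquad\text{for all }a'\in U,\ T>0,\ k\ge1.$$

*Proof.* We relabel the players as we go. Let $S_m$ be the set of states that agree with $a$ in all coordinates $j>m$, so that $S_0=\{a\}$. If some player $j>m$ fails to best respond somewhere in $S_m$, call that player $m+1$, call that state $z^m$, and pass to $S_{m+1}$.

The procedure stops at some $r$ with $1\le r\le n$. All players $j>r$ then best respond throughout $S_r$. By (H1) there is $z^r\in S_r$ at which players $1,\dots,r$ also best respond. Thus $z^r\in E$.

By Lemma 1(ii), there are $c_0>0$ and relatively open product neighborhoods $O^m=\prod_jO^m_j$ of $z^m$, for $m<r$, such that $q_{m+1}\ge c_0$ on $O^m$. Set

$$s=\min_{m<r,\ j}\mu_j(O^m_j),\qquad 2c=\min\{c_0,\ s/(2\ell)\}.$$

Now let $W$ be given, and choose an open product neighborhood $O^r\subset W$ of $z^r$. Let $U$ consist of the states $a'$ with $a'_j\in O^m_j$ whenever $0\le m\le r$ and $j>m$. It is a neighborhood of $a$.

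Starting at $a'\in U$, consider paths made of $r$ rounds. In round $m$ the players $m,m-1,\dots,1$ switch in that order, player $j$ to some $\xi^m_j\in O^m_j$. There are $L=r(r+1)/2$ switches. After round $m$ the state lies in $O^m$, so the path ends in $W$.

To measure these paths, let the $\xi_j^m$ be independent and uniform on their respective sets. The first mover in round $m$ starts from $O^{m-1}$, and so has $q_m\ge2c$. Any later mover $j$ in that round holds the action $\xi^{m-1}_j$, which is independent of the other players' current actions. By Lemma 1(i), this mover has $q_j<2c$ with probability at most $2c/s\le1/(2\ell)$.

Hence, on at least half of the paths, every mover has $\lambda_j\ge c$. By (1), each switch on such a path has density at least $c^kp/n$ with respect to $\mu_j$. The lemma follows with $v=\frac12n^{-\ell}\prod_{1\le j\le m\le r}\mu_j(O^m_j)$. □

### 4.3 Balancing the Flows

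The basic estimate applies to any distribution, stationary or not.

**Lemma 3.** *Let the game be in $\mathcal H$, and let $\epsilon>0$ and $\theta\in(0,1)$. There are $C,B\ge1$ and $T_0>0$ such that, for all $T\le T_0$, all $k\ge1$ and every probability measure $\nu$ on $A$,*

$$\nu(F_\epsilon)\le Ce^{\ell M/T}\left(\theta^k+B^k\|\nu K-\nu\|\right).\tag{2}$$

*Proof.* Fix $a\in F_\epsilon$ and take $c$ from Lemma 2. Put $\delta=\theta c^\ell$ and $W=W_\delta$, and take the corresponding $U,v,L$. Let $\nu'=\nu K^{L-1}$. Since $K$ does not increase total variation distance, for $T\le T_\delta$ we have

$$\nu'J(W)=\nu'K(W)-\nu'(W)+\int_W\Phi\,d\nu'\le\|\nu K-\nu\|+\delta^k.$$

Since $K\ge J$, we also have $\nu'J(W)\ge\nu J^L(W)\ge\nu(U)\,v\,(c^kp)^\ell$. Therefore

$$\nu(U)\le v^{-1}2^\ell e^{\ell M/T}\left(\theta^k+c^{-\ell k}\|\nu K-\nu\|\right).$$

Finitely many of the neighborhoods $U$ cover the compact set $F_\epsilon$. Summing over them gives (2). □

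## 5 The Main Result

### 5.1 Main Theorem

**Theorem 1.** *For any positive integer valued function $k(T)$, the following are equivalent.*

*(a) $\liminf_{T\to0}Tk(T)>0$.*

*(b) For every game in $\mathcal H$ and every $\epsilon>0$,*

$$\lim_{T\to0}T\log P^{T,k(T)}(F_\epsilon)=-\infty.$$

*(c) The dynamic concentrates in every game in $\mathcal G$.*

*(d) The dynamic concentrates in every Nash connected two player game in $\mathcal G$ with a unique equilibrium and action sets of dimension at most two.*

*Proof.* Assume (a), so that $Tk(T)\ge\gamma>0$ for small $T$. Taking $\nu=P^{T,k(T)}$ in (2) gives

$$\limsup_{T\to0}T\log P^{T,k(T)}(F_\epsilon)\le\ell M+\gamma\log\theta.$$

Letting $\theta\to0$ proves (b). Clearly (b) implies (c), and (c) implies (d).

If (a) fails, there is a sequence $T\to0$ along which $Tk(T)\to0$. Passing to a subsequence, $k(T)$ either is constant or tends to infinity. Proposition 1 in section 6 contradicts (d) in the first case, and Proposition 2 in section 7 contradicts it in the second. □

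### 5.2 Annealing

Theorem 1 lets time go to infinity before the noise is reduced. The two limits can also be taken together, on a schedule that uses no information about the game.

**Theorem 2.** *Run Algorithm 1 in consecutive stages $k=1,2,\dots$, where stage $k$ uses $k$ candidates and noise $T=1/k$, and lasts $k!$ periods. For every game in $\mathcal H$ and every initial state, $\operatorname{dist}(a^t,E)\to0$ in probability.*

*Proof.* Fix $\theta=\frac12e^{-\ell M}$, and let $K$ be the kernel of stage $k$. Since $\Phi\le1-p$, we can write $K=p\,\mathrm{Id}+(1-p)K'$ for a Markov kernel $K'$. Thus $K^t$ is a binomial mixture of powers of $K'$. By unimodality, the binomial laws with $t$ and $t+1$ trials differ in total variation by at most the largest atom of the first. That atom is at most $C_0/\sqrt{tp}$ for an absolute constant $C_0$.

The law $\nu$ of the state at the end of stage $k$ therefore satisfies $\|\nu K-\nu\|\le C_0(2e^{Mk}/k!)^{1/2}$. By (2), the distance from that state to $E$ tends to zero in probability.

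It remains to treat the periods within a stage. Fix $\epsilon$, take $C,B$ from Lemma 3, and put $\delta=\theta/B$. With probability tending to one, stage $k$ begins at some $a\in W_\delta$. For large $k$, conditionally on $a$, the law $\nu=K^t(a,\cdot)$ at any period of the stage satisfies $\|\nu K-\nu\|\le\Phi(a)\le\delta^k$. Then (2) gives $\nu(F_\epsilon)\le2C\,2^{-k}$. □

## 6 First Example: A Fixed Number of Candidates

Fix $k$ and let $g(s)=1000\operatorname{sgn}(s)|s|^{1/k}$. The game has:

1. two players, with actions $x,y\in[-1,1]$;
2. utilities $u_1=-(x-g(y))^2$ and $u_2=-(y+g(x))^2$.

It belongs to $\mathcal G$, and for $k=1$ it is quadratic. Write $\rho=\max(|x|,|y|)$.

**Proposition 1.** *The origin is the unique equilibrium of this game, and it can be reached from every state in at most two improvements. There is a constant $C_k$ such that $P^{T,k}(\rho\le\epsilon)\le C_k\sqrt\epsilon$ for all $T,\epsilon>0$.*

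*Proof.* If $x\ne0$ and $xy\le0$, player 1 improves by moving to $0$. If $y\neq0$ and $xy\ge0$, player 2 does. This proves the first sentence.

Write $P=P^{T,k}$, $\rho_0=1000^{-k}$ and $Q=\{\rho\le\rho_0\}$. Every feasible action between $x$ and $g(y)$ is an improvement for player 1. So $\lambda_1\ge\frac18\min(|g(y)|,1)$ whenever $|x|\le\frac12\min(|g(y)|,1)$, and symmetrically for player 2. In particular,

$$\Lambda\ge125\rho^{1/k}\ \text{ on }Q,\qquad\lambda_1\ge\tfrac18\ \text{ if }|x|\le\rho_0<|y|.\tag{3}$$

Let $f_1=|x|^{-3/4}$, $f_2=|y|^{-3/4}$ and $V=f_1f_2$. We have

$$Kf_i\le(1-p^k/2)f_i+2,\qquad KV\le(1-p^k)V+2(f_1+f_2).$$

The expectations of these three functions thus stay bounded along the chain started at $(1,1)$, and so the functions are $P$-integrable.

Since $0\le\mathbf P_i\le1$, and the absolute value of a candidate is uniform on $[0,1]$,

$$\int\mathbf P_i(s,a)|s|^{-3/4}\mu_i(ds)\le\int_0^{\lambda_i}s^{-3/4}ds=4\lambda_i^{1/4}.$$

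Stationarity, applied to $f_i$ and to $V$, now gives

$$\int\lambda_i^kf_i\,dP\le4,\qquad\int\Lambda^kV\,dP\le\int4\Lambda^{k-3/4}(f_1+f_2)\,dP.\tag{4}$$

On $Q$, the last integrand is at most $8(\rho/\Lambda)^{3/4}\Lambda^kV\le\frac12\Lambda^kV$, by (3). Off $Q$, (3) and the first part of (4) give $\int_{Q^c}f_i\,dP\le\rho_0^{-3/4}+4\cdot8^k$. Hence $\int\Lambda^kV\,dP$ is bounded independently of $T$. Finally $\Lambda^kV\ge\rho^{-1/2}$ on $Q$, and Markov's inequality completes the proof. □

For $k=1$ this disproves [7, Theorem 2]. The argument given there assumes that, for a Feller chain on a compact space, the support of one ergodic measure cannot strictly contain that of another. That is not so: consider Lebesgue measure and the fixed point of the doubling map on the circle.

## 7 Second Example: Too Few Candidates

**Proposition 2.** *Given any sequence of pairs $(T,k)$ with $k\to\infty$ and $Tk\to0$, there is a Nash connected two player game in $\mathcal G$, with planar action sets and a unique equilibrium, in which the $P^{T,k}$-mass of a fixed neighborhood of the equilibrium tends to zero along a subsequence.*

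We start from a common payoff with a saddle point and a circle of maxima. We then perturb player 1's payoff, which destroys the equilibria on the circle and opens chains of improvements down to the saddle. These chains require player 1 to move when player 2 is far more likely to do so.

### 7.1 The Game

Identify $\mathbb R^2$ with $\mathbb C$. Let $A_1=[-R,R]^2$ and $A_2=[-2,2]^2$, where $R\ge2$ will be chosen later. For $a=(x,y)$, with $|a|^2=|x|^2+|y|^2$, define

$$\Psi(a)=|a|^2-2|x-y|^2-\tfrac12(|x|^4+|y|^4).$$

This function is strictly concave in each player's action, and $\Psi\le\min(|a|^2,1)$. Its partial gradients are

$$\nabla_1\Psi=4y-2(1+|x|^2)x,\qquad\nabla_2\Psi=4x-2(1+|y|^2)y.$$

Its critical points are the origin, which is nondegenerate, and the circle $\Gamma=\{x=y,\ |x|=1\}=\{\Psi=1\}$. Also

$$a\cdot\nabla\Psi=2\Psi-|x|^4-|y|^4.\tag{5}$$

On $\Omega=\{\Psi>0\}$ we have $|x|,|y|<2$ and $1/4<|x|/|y|<4$. So $\Omega$ lies in the interior of $A$ and does not depend on $R$. On $\Omega$ put $\tau=\operatorname{Im}(x/y)$. Then $|\tau|<4$ and

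$$|\nabla_2\Psi|\ge4|y||\tau|.\tag{6}$$

A player *reflects* by taking the mirror image of his action in the line through $0$ and the other player's action. This preserves $\Psi$ and reverses the sign of $\tau$.

There is a constant $\kappa\in(0,1)$, independent of $R$, with two properties.

(G1) If $a\in\Omega$ and $g=|\nabla_i\Psi(a)|>0$, then player $i$ has a disc of actions of radius $\kappa g$ on which $\Psi\ge\Psi(a)+\kappa g^2$.

(G2) If $0<\Psi(a)\le1/2$, then $\max_i|\nabla_i\Psi(a)|\ge\kappa|a|$.

The first follows from Taylor's formula, since $\Omega$ is bounded. The second holds because the only critical point in the compact set $\{0\le\Psi\le1/2\}$ is the nondegenerate one at the origin.

Let $\eta=\kappa^2/32$. Define $v_2=\Psi$, and

$$v_1=\Psi\exp\big(\min\{0,\ \tau+\eta(1-2\Psi)\}\big)\ \text{ on }\Omega,\qquad v_1=\Psi\ \text{ elsewhere.}\tag{7}$$

On $\Omega$ we have $e^{-5}\Psi\le v_1\le\Psi$, so $v_1$ is continuous on $A$. The utilities are $u_i=h(v_i)$, where $h$ is a continuous strictly increasing function to be chosen later.

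**Lemma 4.** *For all such $R$ and $h$, the game is in $\mathcal G$, its only equilibrium is the origin, and it is Nash connected.*

*Proof.* *Quasiconcavity.* The function $\log w-2\eta w$ is concave and strictly increasing on $(0,1]$, and $\tau$ is linear in $x$. On the convex set $\{x:\Psi>0\}$, therefore, $\log v_1$ is the minimum of two strictly concave functions. Since $v_1=\Psi\le0$ elsewhere, $v_1$ is strictly quasiconcave in $x$. For $v_2$ the claim is immediate.

*Uniqueness.* The origin is an equilibrium because $\Psi(x,0)\le0$ and $\Psi(0,y)\le0$. If $a\ne0$ and $\Psi(a)\le0$, then by (5) some player improves by shrinking his action slightly.

Suppose $a\in\Omega$ is an equilibrium. Then $\nabla_2\Psi=0$, so $x$ is a positive multiple of $y$. Along the ray through $x$, $v_1$ is a strictly increasing function of $\Psi$. Since $\nabla_1\Psi$ is parallel to this ray, it must vanish, and so $a\in\Gamma$. But on $\Gamma$ we have $\nabla_1\log v_1=\nabla_1\tau\ne0$, a contradiction.

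*Connectedness.* Let $S$ be the closure of the set of states reachable by improvements from a given state. By continuity, $S$ is closed under improvements, as observed in [7, Theorem 1]. It is also closed under moves that leave the mover indifferent, since by strict quasiconcavity these are limits of improvements. We must show that $0\in S$.

Let $w=\min_S\Psi$, and suppose $w>0$. Every state in $\Gamma$ admits an improvement, and every unilateral move leaves $\Gamma$, so $w<1$. Take $a\in S$ with $\Psi(a)=w$, and let player $i$ have the larger gradient norm $g>0$.

The actions of $i$ that give $\Psi\ge w$ form a compact convex set. It is symmetric under reflection and contains a disc of radius $\kappa g$. It thus contains points at distance at least $\kappa g$ from the axis of reflection, on either side. On the appropriate side, such a point has $\tau\ge\kappa g/|y|$ if $i=1$, and $\tau\ge\kappa g/(16|x|)$ if $i=2$.

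Let $i$ move to a maximizer of $\tau$ over this set. As $\tau$ is nonconstant and harmonic in each action, the maximizer is a boundary point, where $\Psi=w$. The move does not lower $v_i$, so the new state is in $S$. It has $\tau>0$, and by (G2) it has $\tau>\eta$ if $w\le1/2$. In all cases

$$\tau>\max\{0,\ \eta(1-2w)\}.$$

Now let player 2 reflect, which keeps the state in $S$. By (7), reflecting is then an improvement for player 1. So is every nearby move, and some of these give $\Psi<w$. This contradiction shows that $w\le0$.

Choose $a$ of least norm in $S\cap\{\Psi\le0\}$. If $a\ne0$, some player raises $\Psi$ by shrinking his action slightly. Either shrinking it to $0$ gives a value in $[\Psi(a),0]$, or some intermediate shrinking gives exactly $\Psi(a)$. Both contradict the choice of $a$. Hence $0\in S$. □

*Remark.* Replace $\tau+\eta(1-2\Psi)$ in (7) by $(\tau+8-16\Psi)/32$. The proofs of quasiconcavity and uniqueness still apply. But now $\{v_1\ge1/4\}=\{\Psi\ge1/4\}$, so no improvement leaves this set. Thus $\mathcal G$ contains games that are not Nash connected, and Theorem 1 covers them too.

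### 7.2 The Equilibrium Distribution

Write $\beta=\sqrt{Tk}$. Given $c>0$, put $b=e^{-7}c$. Call $h$ *admissible* for $(c,T,k)$ if $h(b)-h(-b)\le T$, and $h$ has slope at least $\beta$ on both $(-\infty,-b]$ and $[b,\infty)$.

**Lemma 5.** *There are $R\ge2$ and $\epsilon_0\in(0,1/4]$ such that, for each fixed $c\in(0,\epsilon_0^2]$,*

$$P^{T,k}(|a|\le\epsilon_0)\to0\qquad\text{as }k\to\infty\text{ and }Tk\to0,$$

*uniformly over admissible $h$.*

*Proof.* Fix $c\le1/16$ and let $\psi=\max(\Psi,c)$. The word "eventually" refers to the limit in the statement, uniformly in $h$. Primes denote values after a move.

*Step 1: Moving away from the origin.* We claim that there are an absolute constant $L$, and a $\gamma>0$ depending only on $R$, such that from any $a$ with $|a|\le1/4$,

$$\Pr\big(\Psi\text{ reaches at least }2\psi(a)\text{ within }L\text{ periods}\big)\ge(\gamma\psi(a))^{Lk}.\tag{8}$$

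Suppose a player has a set of candidates of area $\alpha$, each of which passes with probability at least $1/4$. By (1), a switch into this set has probability at least $\frac12(\alpha/16R^2)^k$. It is therefore enough to reach the target in boundedly many such switches, each with $\alpha$ at least an absolute constant times $\psi(a)$.

At a state with $0<\Psi\le1/4$, (G1) and (G2) give a player for whom the actions that multiply $\Psi$ by at least $1+\kappa^3$ have area at least $\pi\kappa^4\Psi$. By symmetry, half of this area has $\tau'\ge0$. Those moves are improvements, because $v_i\le\Psi$, while $v_i'\ge\min(\Psi',1/2)$ when $\tau'\ge0$. Repeating such moves reaches the target in boundedly many steps, once $\Psi\ge b/100$.

If $\Psi(a)<b/100$, we first make at most two other moves. Put $d=\sqrt b/2$, and note that $\Psi\ge\frac12|a|^2-2|x-y|^2$ when $|x|,|y|\le1$. Let player 1 move to any $x'$ with $|x'-y|\le d$ and $|x'|\ge d/2$. This gives $\Psi\ge-b/2$. If $\Psi$ is still below $b/100$, let player 2 move to within $d/8$ of $x'$. This gives $\Psi\ge3b/128$.

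Both sets of moves have area at least $\pi b/256$. Each move starts from $v_i\le b$ and ends at $v_i'\ge-b$, so it passes with probability at least $1/(1+e)>1/4$. This proves (8). Set $m=L+1$.

*Step 2: Comparing the two players.* Let $Y=\{c\le\Psi\le1/4\}$. The functions $q_i$ do not depend on $h$. Since $Y$ is compact and contains no equilibrium, Lemma 1(ii) gives $\max_iq_i\ge q_0>0$ on $Y$.

A player's indifference sets lie in boundaries of convex sets, and so are null. The function $a\mapsto\mu_i\{|v_i'-v_i(a)|\le\sigma\}$ is upper semicontinuous and decreases to zero as $\sigma\downarrow0$. By Dini's theorem,

$$\sup_{a\in Y}\mu_i\{|v_i'-v_i(a)|\le\sigma\}\to0\quad\text{as }\sigma\to0.\tag{9}$$

On $Y$ we have $v_i\ge e^2b$. So for fixed $\sigma<b$, any candidate with $|v_i'-v_i|>\sigma$ has $|u_i'-u_i|/T\ge\beta\sigma/T=k\sigma/\beta$, which tends to infinity. Together with (9), this shows that $\lambda_i\to q_i$ uniformly on $Y$.

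Let $Z$ be the part of $Y$ where $v_1<\Psi$. There $\tau<-\eta/2$, so (6) and (G1) give $q_2\ge\pi(2\kappa\eta|y|)^2/16$. Player 1's weakly better actions lead to states in $\Omega$, so $q_1\le\pi(4|y|)^2/(4R^2)$. Thus $q_1/q_2\le16/(\kappa\eta R)^2$ on $Z$. Fix $R$ so that this bound is at most $e^{-7m}$. This choice does not depend on $c$. Eventually,

$$\lambda_1\le e^{-6m}\lambda_2\quad\text{on }Z.\tag{10}$$

*Step 3: A drift inequality.* Let $f(w)=\max(w,c)^{-mk}$ and $V=f(\Psi)=\psi^{-mk}$. Put $\xi=m\beta/c$, which tends to zero. Eventually $\xi\le1$, and then every candidate satisfies

$$\mathbf P_i\cdot\big(f(v_i')-f(v_i)\big)\le\xi f(v_i).\tag{11}$$

To see this, suppose $v_i'<v_i$ and let $z=(h(v_i)-h(v_i'))/T$. The function $\log f$ is constant below $c$, and above $c$ its slope is at most $mk/c$ in absolute value. Since $h$ has slope at least $\beta$ there, $f(v_i')/f(v_i)\le e^{\xi z}$. Now (11) follows from $\mathbf P_i\le e^{-z}$ and $e^{\xi z}-1\le\xi(e^z-1)$.

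We always have $V'\le f(v_i')$ and $f(v_i)\le e^{5mk}V$. So (11) gives

$$\mathbf P_i\cdot(V'-V)_+\le\begin{cases}\xi V&\text{if }v_i(a)=\Psi(a),\\2e^{5mk}V&\text{in every case.}\end{cases}\tag{12}$$

Let $\Delta^+(a)$ and $\Delta^-(a)$ be the expected positive and negative parts of the one period change in $V$. Where $\Psi<c$, the function $V$ is maximal, so $\Delta^+=0$. Where $\Psi>1/4$, (12) gives $\Delta^+\le2H^k$, with $H=(4e^5)^m$. On $Y$, (10) and (12) give

$$\Delta^+\le\big(\xi+2e^{5mk-6m(k-1)}\big)\Lambda^{k-1}V=o(1)\,\Lambda^{k-1}V.$$

For a lower bound on $\Delta^-$ on $Y$, take a player with $\lambda_i=\Lambda$. Eventually this player has $q_i\ge q_0/2$, and by (10) has $v_i=\Psi$. By (9) there is a fixed $\sigma>0$ such that the candidates with $v_i'\ge v_i+\sigma$ have measure at least $q_0/4$. They pass with probability at least $1/2$. They also satisfy $\Psi'\ge\Psi+\sigma$, so that eventually $V'\le V/2$. Hence $\Delta^-\ge q_0\Lambda^{k-1}V/32$ on $Y$.

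Combining the three regions, eventually

$$\Delta^+\le\tfrac12\Delta^-+2H^k\quad\text{on all of }A.$$

*Step 4: Using stationarity.* Write $P=P^{T,k}$. Since $V$ is bounded, $\int\Delta^+dP=\int\Delta^-dP$, and therefore $\int\Delta^-dP\le4H^k$.

Run the stationary chain for $L$ periods. The sum of the decreases of $V$ has expectation at most $4LH^k$. On the event in (8), that sum is at least half the initial value of $V$. Thus

$$\int_{|a|\le1/4}\tfrac12\,\psi^{-mk}(\gamma\psi)^{Lk}\,dP\le4LH^k.$$

None of $H,\gamma,L$ depends on $c$. Choose $\epsilon_0\le1/4$ with $H\gamma^{-L}\epsilon_0^2\le1/2$. If $c\le\epsilon_0^2$, then $\psi\le\epsilon_0^2$ wherever $|a|\le\epsilon_0$. Since $m=L+1$, we conclude that eventually $P(|a|\le\epsilon_0)\le8L\,2^{-k}$. □

*Proof of Proposition 2.* Take $R$ and $\epsilon_0$ from Lemma 5. For $j\ge1$ put $c_j=2^{-j}\epsilon_0^2$ and $b_j=e^{-7}c_j$. Choose terms $(T_j,k_j)$ of the given sequence inductively, each so far out that:

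1. the probability in Lemma 5 is at most $1/j$ for every $h$ admissible for $(c_j,T_j,k_j)$;
2. if $j\ge2$, then $\beta_j=\sqrt{T_jk_j}$ is at most $\min(\beta_{j-1},T_{j-1})$.

Let $h$ be the odd continuous function with slope $\beta_1$ on $[b_1,\infty)$ and slope $\beta_j$ on $[b_j,b_{j-1}]$ for $j\ge2$. It is strictly increasing. Its slope outside $[-b_j,b_j]$ is at least $\beta_j$, and $h(b_j)-h(-b_j)\le2b_j\beta_{j+1}\le T_j$. So this one function is admissible for every $j$, and $P^{T_j,k_j}(|a|\le\epsilon_0)\le1/j$. Lemma 4 supplies the other properties of the game. □

This also completes the proof of Theorem 1.

## 8 Conclusion

Nash connectedness does not make the stochastic response dynamic concentrate on equilibrium. Requiring a player to find several acceptable alternatives before switching does so in every continuous strictly quasiconcave game, exactly when the number of alternatives is at least of order $1/T$. The resulting process remains decentralized, memoryless and free of derivatives. Its cost per period is also small near equilibrium at low noise, since a player can stop sampling at the first rejection.

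Our constants depend on the game, and the schedule in Theorem 2 is slow, so we make no claim of computational efficiency. When there are several equilibria, we have not determined whether $P^{T,k(T)}$ has a single limit, or how its mass is divided among them.
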